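# The Price of the OTHER Bucket: Optimal Early Stopping with an Unknown Number of Equally Likely Wrong Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-Guided Early Stopping (CGES; Aghazadeh et al., 2025) samples a language model until one answer has posterior mass $1-\delta$. Its error guarantee assumes i.i.d. calls with calibrated confidences, equally likely wrong answers, and a known number $K$ of candidates. The implemented algorithm instead counts the answers seen so far, plus an OTHER bucket. We determine the cost of not knowing $K$ when the other assumptions hold.

Let $L=\log(1/\delta)$, let $p$ be the accuracy of one call, and suppose the confidence odds stay within a constant factor of $p$. As $\delta\to0$ with $pK\to\infty$ and $\log(1/p)=o(L)$, the best rule with error at most $\delta$ for every $K$ makes
$$(1+o(1))\,\frac{L}{p\log\min\{pK,\;L/p\}}$$
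expected calls. Over such confidence laws with $pK$ large, the implemented CGES can be improved by a worst-case factor $\Theta(L/\log L)$. For arbitrary confidence laws, we give one rule that is optimal up to an additive constant depending only on $p$, for all $\delta<1/2$ and all $K>1/p$.

## 1 Introduction

Self-consistency answers a question by voting over repeated calls to a large language model (Wang et al., 2023). CGES treats the votes and their confidence scores as Bayesian evidence and stops when the posterior concentrates. In an ideal model with $K$ known candidates, Aghazadeh et al. (2025) prove two finite-time results. The risk at stopping is at most $\delta$ (their Proposition 3.3), and no rule certifies that posterior risk earlier (their Corollary E.1).

An open-ended question comes with no list of candidates. The implementation therefore replaces $K$ by one plus the number of distinct answers observed, and the guarantees proved for this version are asymptotic. The substitution matters because every vote's weight contains the term $\log(K-1)$. Agreement is strong evidence only if there are many ways to be wrong, and this must be learned from the same calls.

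We ask how much of the finite-time theory can survive an unknown $K$, and how far the implemented algorithm is from the best possible. Our contributions, for the ideal model unless stated otherwise, are these:

- **A sharp lower bound** (Theorem 3.2). For a fixed confidence law supported away from $0$ and $1$, and $K\ge1/\delta$, not knowing $K$ raises the cost from $O(1)$ calls to $(1+o(1))L/(p\log L)$.
- **Earliest stopping up to a constant** (Theorem 3.3). One rule has error at most $\delta$ for every $K$. When $K>1/p$, its expected delay behind any other such rule is bounded by a function of $p$ alone.
- **A robust matching rule** (Theorem 3.4). The leading term is attained without calibration, and with only approximately uniform wrong answers.
- **The room for improvement in CGES** (Section 4). The implemented version can err more than 5% of the time at threshold $0.999$. For confidence odds comparable to $p$ and large $pK$, its calls exceed the optimum by a worst-case factor $\Theta(L/\log L)$. For a fixed such law and $K=\infty$, it is optimal to first order, and we find its exact second-order loss.

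## 2 Related Work

Adaptive self-consistency stops on agreement (Aggarwal et al., 2023; Li et al., 2024), and confidence scores can reweight the vote (Taubenfeld et al., 2025). Existing stopping guarantees mostly concern the modal answer (Shah et al., 2020; Jain et al., 2022; Cordero-Encinar and Duncan, 2025). Huang et al. (2026a) compute the coefficient of $L$ for Bayesian stopping over a fixed finite family of frequency profiles. Huang et al. (2026b) find optimal coefficients for a known answer set with richer feedback.

The closest work on unknown answer sets is CITE (Ota et al., 2026), which proves an $\Omega(L/p)$ bound using a hidden competitor. It allows arbitrary answer distributions, so that bound does not apply to the CGES model. Our lower bound also hides the true answer, but it must keep the wrong answers uniform. This forces a change of support size and gives a rate that can be sublinear in $L$.

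Fixed-support CGES is a multihypothesis sequential probability ratio test (Baum and Veeravalli, 1994). Additive optimality for a fixed finite model is classical (Lorden, 1967, 1977), as is the idea of continuing to sample from a competitor's stopping time. Our bound is uniform over an infinite family whose likelihood ratios are unbounded.

Our rules use established ingredients. These are pattern probabilities (Orlitsky et al., 2004), the comparison of a mixture likelihood with a maximized one (Robbins, 1970; Wasserman et al., 2020), and birthday estimates of alphabet size (see Ginzboorg, 2017).

## 3 Stopping with Unknown Support

### 3.1 Problem Setting and Notations

Fix a query with true answer $a^\star$. Call $t$ returns an answer $R_t$ and a confidence $C_t\in(0,1)$, and these pairs are i.i.d. Put $p=\mathbb P(R_t=a^\star)$ and $o_t=C_t/(1-C_t)$. Throughout, $0<\delta<1/2$, $L=\log(1/\delta)$, $\lambda\ge2$, and there is no cap on the number of calls. We use three conditions.

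1. **Ideal model $\mathbb P_{K,F}$.** The confidence $C_t$ has law $F$. Given $C_t$, the answer is $a^\star$ with probability $C_t$ and is otherwise uniform on $k=K-1\ge1$ wrong answers. This is the ideal model of Aghazadeh et al. We include the limit $K=\infty$, in which wrong answers never repeat.
2. **Regular confidences.** The law $F$ is $\lambda$-regular if $p/\lambda\le o_t\le\lambda p$ almost surely. Every law with compact support in $(0,1)$ is regular for some $\lambda$. Regularity implies $p\le\lambda/(1+\lambda)$.
3. **Flat model.** A model is $\lambda$-flat with parameter $K$ if there are at most $K$ possible answers and each wrong one has probability at most $\lambda/K$. For $K=\infty$, wrong answers never repeat. The confidences are arbitrary. Every ideal model is flat.

A *rule* observes $\mathrm{Obs}_m$, which consists of the first $m$ confidences and the pattern of equalities among the answers. It may randomize. It *errs* if it stops and returns anything other than $a^\star$, including OTHER.

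A rule is *$\delta$-valid for $F$* if its error probability under $\mathbb P_{K,F}$ is at most $\delta$ for every $K$. Define
$$N^*=N^*(K,F,\delta)=\inf\{\mathbb E_{K,F}\,\sigma:\ \sigma\text{ is the stopping time of a rule that is $\delta$-valid for }F\}.$$
The competing rule may know $F$ and may be tuned to be fast at this particular $K$.

### 3.2 Likelihood Framework

Number the $d=d_m$ distinct answers by first appearance. Let $n_j$ be the count of answer $j$, and let $O_j$ be the product of its odds $o_t$. Index $0$ stands for OTHER, with $n_0=0$ and $O_0=1$. Let $J_m$ be the index of $a^\star$, with $J_m=0$ if it is unseen.

Put $r_0=d$ and $r_j=d-1$ for $j\ge1$. Define
$$g_h(w,r)=\frac{h(h-1)\cdots(h-r+1)}{h^{w}},\qquad f_h(j)=O_j\,g_h(m-n_j,r_j),$$
with $g_\infty(w,r)=\mathbf 1\{w=r\}$, and
$$\bar f(j)=\sum_{h\ge1}\frac{f_h(j)}{h(h+1)},\qquad \hat f(j)=\sup_h f_h(j).$$

**Lemma 3.1 (Pattern likelihood).** *In the ideal model with $h$ wrong answers, $(\mathrm{Obs}_m,J_m)$ has density $f_h(j)$ with respect to a measure that does not depend on $h$ or $j$. Moreover, $\bar f(j)\le\hat f(j)\le4d^4\bar f(j)$.*

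**Proof Sketch.** The factor $g_h$ is the probability of the pattern formed by the wrong answers. Increasing $h$ beyond $r^2$ gains at most a factor of two. See Appendix A.

### 3.3 Algorithms

After cancelling a common factor, CGES gives answer $j$ the score $O_jv^{n_j}$. It stops when some normalized score reaches $\gamma=1-\delta$.

- *Fixed-support CGES*, with stopping time $\tau_{\rm fix}$, uses $v=k$ and gives each unseen candidate score $1$.
- *Dynamic-support CGES*, with stopping time $\tau_{\rm dyn}$, uses $v=d$ and gives OTHER score $1$ (Aghazadeh et al., 2025, Appendix D).

We introduce two further rules. Neither uses $K$, $p$ or $F$.

**Algorithm 1 (Mixture rule, $\tau_{\rm mix}$).** Stop and return $j\ge1$ as soon as
$$\sum_{0\le i\le d,\ i\ne j}\hat f(i)\le\delta\,\bar f(j).$$

**Algorithm 2 (Collision rule, $\tau_{\rm col}$).** After $m$ calls, put
$$L_m=L+\log(2m(m+1)),\qquad \hat K=\max\Big\{d,\ \frac{d(d-2)}{8(m-d+1+L_m)}\Big\}.$$
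Stop and return an answer as soon as its count $s+1\ge2$ satisfies
$$m\binom ms(\lambda/\hat K)^s\le e^{-L_m}.$$

### 3.4 Theoretical Analysis: Ideal Scenario

Fix $\varepsilon\in(0,1)$. Below, $A$ and $x_0$ are sufficiently large constants depending only on $\lambda$ and $\varepsilon$. Write
$$H=\min\{pK,\,L/p\},\qquad U(x)=(1+\varepsilon)\frac{L}{p\log x}+\frac Ap\Big(1+\frac{\log(1/p)}{\log x}\Big).$$

**Theorem 3.2 (Cost of unknown support).** *If $F$ is $\lambda$-regular and $H\ge x_0$, then*
$$(1-\varepsilon)\frac{L}{p\log H}-\frac Ap\ \le\ N^*\ \le\ U(H).$$
*In particular, for fixed $\lambda$, $N^*\sim L/(p\log H)$ whenever $\delta\to0$, $pK\to\infty$ and $\log(1/p)=o(L)$.*

**Interpretation.** Candidates beyond the first $L/p^2$ give no first-order benefit, because the rule cannot verify in time that they exist.

**Proof Sketch.** Compare the true model with one that has at most $\lceil L/p^2\rceil$ wrong answers, among which is the observed leader. Each vote for the leader contributes about $\log H$ to the log-likelihood ratio. The rest of the pattern contributes only $o(L)$. See Appendix B.

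The next theorem is the unknown-support counterpart of earliest certified stopping. It needs no regularity or moment condition.

**Theorem 3.3 (Earliest stopping up to a constant).** *The mixture rule is $\delta$-valid for every $F$. For each $\eta\in(0,1/2]$ there is a constant $A_\eta$ with the following property. If $pK\ge1+\eta$, and $\sigma$ is $\delta$-valid for $F$ and finite $\mathbb P_{K,F}$-almost surely, then*
$$\mathbb E_{K,F}\,(\tau_{\rm mix}-\sigma)^+\le A_\eta\,\frac{\log(2/p)}{p}.$$

For a given $p$, one value of $\eta$ covers all integers $K>1/p$ and $K=\infty$. These are exactly the models in which $a^\star$ is the unique mode. On them, $\mathbb E\tau_{\rm mix}-N^*$ is bounded by a function of $p$ alone.

**Proof Sketch.** Validity forces the mixture odds against $a^\star$ to be of order $\delta$ when $\sigma$ stops. Our rule needs a further factor polynomial in $d$. But $d$ distinct answers prove that there are at least $d-1$ wrong ones, so each further correct vote gains a factor of order $pd$. See Appendix C.

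### 3.5 Theoretical Analysis: Noisy Confidence Signals

The lower bound applies to every model class that contains the ideal models. It remains tight on the flat class.

**Theorem 3.4 (Optimal leading term without calibration).** *The collision rule errs with probability at most $\delta$ in every $\lambda$-flat model. If also $0<p\le\lambda/(1+\lambda)$ and $H\ge x_0$, then $\mathbb E\tau_{\rm col}\le U(H)$.*

**Proof Sketch.** A birthday inequality makes $\hat K$ a lower confidence bound for $K$. At the relevant sample sizes, $p\hat K\ge H^{1-o(1)}$. See Appendix D.

## 4 Comparison with CGES

All results in this section concern the ideal model.

### 4.1 The risk bound does not carry over to dynamic support

**Proposition 4.1.** *Let $K=2$ and $C_t\equiv p\in(1/2,1)$. Put $o=p/(1-p)$ and $\beta=\log o/\log(2o)<1$. Dynamic-support CGES errs with probability at least $c_p\delta^\beta$, where $c_p>0$ depends only on $p$. For $p=0.6$ and $\delta=0.001$, its error probability exceeds $0.05$.*

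**Proof Sketch.** Once both answers appear, counting OTHER doubles the odds of every vote. Gambler's ruin gives the error. See Appendix E.

### 4.2 The worst-case saving has order $L/\log L$

**Theorem 4.2.** *Consider $\lambda$-regular $F$ with $pK\ge x_0$.*

1. *If $K<\infty$, then $\mathbb E\tau_{\rm fix}\le U(pK)$.*
2. *If $L\ge x_0$, then $\mathbb E\tau_{\rm dyn}\le U(\min\{pK,L\})$.*
3. *As $\delta\to0$, the supremum of $\mathbb E\tau_{\rm dyn}/N^*$ over these $(K,F)$ is $\Theta(L/\log L)$.*

**Interpretation.** For fixed $F$ and $K\ge1/\delta$, part 1 gives $O(1)$ calls. Theorem 3.2 shows that no valid rule can match this without knowing $K$.

For fixed $F$ and $K\to\infty$, part 2 shows that no valid rule beats dynamic-support CGES to first order as $\delta\to0$. The large savings occur when the correct answer is rare. There, the absence of collisions certifies far more candidates than have been seen.

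**Proof Sketch.** The upper bounds follow the proof of Theorem 3.4. The extremal example is $K=\infty$ and $C_t\equiv p=\sqrt\delta$, where $N^*=O(1/p)$. With probability tending to one, the normalized CGES score of $a^\star$ stays at most $1/2$ for $\lfloor L/(8p\log L)\rfloor$ calls. No threshold above $1/2$ therefore closes the gap. See Appendix F.

### 4.3 Confidence enters at second order

For $K=\infty$, Theorem 3.3 is precise enough to identify the next term. Let $F_+$ and $F_-$ be the laws of $C_t$ given a correct and a wrong answer. Let $N^*_{\rm blind}$ be the optimum among valid rules that ignore confidences. Put
$$\Delta=\frac{L}{(p\log L)^2},\qquad \kappa(p)=\min_{y\ge1}\Big\{p\log y-(1-p)\int_0^1\log(1-s/y)\,ds\Big\}>0.$$

**Theorem 4.3.** *Fix a regular $F$ and let $K=\infty$. As $\delta\to0$,*
$$\mathbb E\tau_{\rm dyn}-N^*=(\kappa(p)+o(1))\,\Delta,\qquad N^*_{\rm blind}-N^*=\big(p\,\mathrm{KL}(F_+\|F_-)+o(1)\big)\Delta.$$

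**Interpretation.** In this regime, the best possible use of calibrated confidences saves a fraction $(\mathrm{KL}(F_+\|F_-)+o(1))/\log L$ of the calls.

**Proof Sketch.** For both dynamic-support CGES and the mixture rule, the evidence after $m$ calls is $pm\log m+\theta m+o(m)$. We compute each $\theta$ and invert. See Appendix G.

## 5 Conclusions

The finite-time guarantees of CGES can be recovered in the ideal model without knowing the number of candidates. A mixture over support sizes controls the error and, when the true answer is the unique mode, stops within a bounded expected delay of every valid rule. For regular confidences and large $pK$, the first-order price is to replace $K$ by $\min\{K,L/p^2\}$.

## Limitations

The error guarantees need uniform or flat wrong answers. They do not cover one popular misconception among many rare errors, where confidences may be worth much more. We have not optimized constants or run experiments, so we claim no savings at budgets such as 16 calls. We do not know whether the factor $\log(2/p)$ in Theorem 3.3 is necessary.

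## A Full Proof of Lemma 3.1

In the appendices, $\mathbb P_h$ is the ideal model with confidence law $F$ and $h$ wrong answers. We write $n$ for the number of correct answers among the first $m$.

Condition on the confidences. The probability that exactly the calls in block $j$ are correct is $O_j\prod_t(1-C_t)$. The remaining calls form the prescribed pattern with probability $g_h(m-n_j,r_j)$. Absorbing $\prod_t(1-C_t)F(dC_t)$ into the base measure gives the density.

Clearly $\bar f\le\hat f$. For the other inequality, write $(w,r)=(m-n_j,r_j)$. If $r=0$, then $w=0$ and every $g_h$ equals $1$. Suppose $r\ge1$. For $h\le r^2$,
$$f_h(j)\le h(h+1)\bar f(j)\le2r^4\bar f(j).$$
For $h>r^2$,
$$g_h(w,r)\le(r^2)^{-(w-r)}\le2g_{r^2}(w,r),$$
because $\prod_{i<r}(1-i/r^2)\ge1/2$. Since $r\le d$, the claim follows. ∎

## B Full Proof of Theorem 3.2

The upper bound follows from Theorem 3.4, since ideal models are flat.

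For the lower bound, put $\xi=\varepsilon/3$ and $\nu=L/\log H$. The claim is trivial unless $\nu\ge A$, so assume this. Set
$$M=\lfloor(1-2\xi)\nu/p\rfloor,\qquad h=\min\{k,\lceil L/p^2\rceil\}.$$
Then $ph\le H+1\le2H$.

**Step 1 (A pointwise comparison).** We show that for $m\le M$ and $j\ge1$,
$$\sum_{i\ne j}f_h(i)\ \ge\ f_k(j)\,(2\lambda H)^{-n_j}\,e^{-L/\log^2H}.\tag{1}$$
We may assume $f_k(j)>0$.

Suppose $h<k$. Then $h\ge L/p^2$, so $m\le h/2$ and $m^2/h\le L/\log^2H$. Using $1-z\ge e^{-2z}$ on $[0,1/2]$,
$$f_h(0)=h^{-(m-d)}\prod_{i<d}(1-i/h)\ge h^{-(m-d)}e^{-m^2/h}.$$
Regularity gives $f_k(j)\le(\lambda p)^{n_j}h^{-(m-n_j-d+1)}$. Hence $f_h(0)/f_k(j)\ge(\lambda ph)^{-n_j}e^{-m^2/h}$, which implies (1).

Suppose $h=k$. Every $o_tk$ is at least $H/(2\lambda)\ge1$. If $d\ge2$, any other observed answer $i$ satisfies
$$\frac{f_k(i)}{f_k(j)}=\frac{O_ik^{n_i}}{O_jk^{n_j}}\ge(\lambda pk)^{-n_j}.$$
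If $d=1$, then $f_k(0)/f_k(j)=k/(O_jk^{n_j})$ satisfies the same bound. This proves (1).

**Step 2 (Change of measure).** Let $\sigma$ be valid. Let $\mathcal E$ be the event that $\sigma\le M$ and the rule returns an observed answer with count at most $(1-\xi)\nu$. This event is determined by the observations and the rule's randomness.

Integrate (1) over $\mathcal E\cap\{\sigma=m\}$, with $j$ the returned answer, and sum over $m$. For large $x_0$,
$$\delta\ge\mathbb P_h(\mathcal E,\text{ error})\ge e^{-(1-\xi/2)L}\,\mathbb P_k(\mathcal E,\text{ correct}).$$
Therefore, by Chebyshev's inequality,
$$\mathbb P_k(\sigma\le M)\le\delta+\delta^{\xi/2}+\mathbb P\big(\mathrm{Bin}(M,p)>(1-\xi)\nu\big)\le\delta+\delta^{\xi/2}+\frac1{\xi^2\nu}.$$
Since $L\ge\nu\ge A$, this is at most $\xi$ for large $A$. Thus $\mathbb E_k\sigma\ge(1-\xi)(M+1)\ge(1-\varepsilon)\nu/p$.

For the asymptotic statement, note that $H\to\infty$ and $\log H\le\log L+\log(1/p)=o(L)$. The terms containing $A$ are therefore negligible. ∎

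## C Full Proof of Theorem 3.3

Write $\tau=\tau_{\rm mix}$ and $\bar{\mathbb P}=\sum_{h\ge1}\mathbb P_h/(h(h+1))$.

**Step 1 (Validity).** When the rule returns $j$, we have $\sum_{i\ne j}f_h(i)\le\delta\bar f(j)$ for every $h$. Integrating over $\{\tau=m\}$ and summing over $m$ gives
$$\mathbb P_h(\text{error})\le\delta\,\bar{\mathbb P}(\tau<\infty,\text{ correct})\le\delta.$$

From now on, expectations are under $\mathbb P_k$, and constants depend only on $\eta$. Let $\mathcal G_m$ be generated by $\mathrm{Obs}_m$, $J_m$ and the randomness of $\sigma$. Let $S$ be the first time $a^\star$ appears, and put $D_m=\max\{d_m,2\}$. For $m\ge S$, define
$$V_m=\frac{\sum_{i\ne J_m}\bar f(i)}{f_k(J_m)}.$$
Applying Lemma 3.1 to both sides of the stopping condition gives
$$\tau>m\ge S\quad\Longrightarrow\quad V_m>\frac{\delta}{16D_m^8}.\tag{2}$$

**Step 2 (Contraction).** Condition on $\mathcal G_m$, with $J_m=j\ge1$. Let $P$ be the law of the next observation. Let $Q$ be its law under $\bar{\mathbb P}(\cdot\mid\mathrm{Obs}_m,J_m\ne j)$.

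Whether answer $j$ is correct does not change with time. Hence $V_{m+1}/V_m$ is the density with respect to $P$ of the absolutely continuous part of $Q$. In particular, $V$ is a nonnegative supermartingale from time $S$ on.

The next answer equals answer $j$ with $P$-probability $p$. Write its $Q$-probability as $py$. Every $h$ consistent with the data has $h\ge D_m-1$, so $py\le(1-p)/(D_m-1)$. If $pD_m\ge1$, this gives $y\le1/(pD_m)$.

Let $\alpha\in(0,1)$. Apply Jensen's inequality on this event and on its complement, and then weighted AM–GM:
$$\mathbb E\big[(V_{m+1}/V_m)^\alpha\mid\mathcal G_m\big]\le py^\alpha+(1-p)^{1-\alpha}(1-py)^\alpha\le1-p\,\phi_\alpha(y).\tag{3}$$
Here $\phi_\alpha(y)=1-y^\alpha-\alpha(1-y)$, which is positive and decreasing on $[0,1)$.

**Step 3 (A starting time).** Let $d_0=\lceil(1+\eta)/p\rceil\le K$. Let $T_0$ be the first $m\ge S$ with $D_m\ge d_0$.

If $d_0=2$, then $T_0=S$. Otherwise $p<3/4$, and the expected time to collect $d_0-1\le k$ distinct wrong answers is
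$$\sum_{i=0}^{d_0-2}\frac1{(1-p)(1-i/k)}\le4d_0(1+\log d_0).$$
In both cases $\mathbb ET_0=O(\log(2/p)/p)$. Put $T=\max\{\sigma,T_0\}$, so that
$$(\tau-\sigma)^+\le T_0+(\tau-T)^+.$$

**Step 4 (Time remaining after $T$).** Put $x=pD_T\ge1+\eta$ and $\alpha=1/(2+\log x)$. As a function of $x$, the quantity $\phi_\alpha(1/x)$ is continuous and positive, and it tends to $1-1/e$ at infinity. It is therefore at least some $c>0$ on $[1+\eta,\infty)$.

Since $D_m$ is nondecreasing, (3) gives $\mathbb E[V_{T+t}^\alpha\mid\mathcal G_T]\le e^{-cpt}V_T^\alpha$. We also have $D_{T+t}\le x(1+pt)/p$, $x^\alpha\le e$ and $\alpha\le1/2$. By (2) and Markov's inequality,
$$\begin{aligned}\mathbb P(\tau>T+t\mid\mathcal G_T)&\le4e^8p^{-4}(1+pt)^4\max\{1,V_T/\delta\}\,e^{-cpt}\\&\le c'p^{-4}\max\{1,V_T/\delta\}\,e^{-cpt/2}.\end{aligned}$$
For $Z\ge1$ and $u>0$, $\sum_{t\ge0}\min\{1,Ze^{-ut}\}\le1+(1+\log Z)/u$. Hence
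$$\mathbb E(\tau-T)^+=O\Big(\frac{\log(2/p)+\mathbb E\log^+(V_T/\delta)}p\Big).\tag{4}$$

**Step 5 (Validity of $\sigma$ bounds $V_T$).** Let $\mathcal C$ be the event that $\sigma$ returns $a^\star$. On $\mathcal C$ we have $S\le\sigma\le T$. Optional stopping and Lemma 3.1 give
$$\mathbb E[V_T;\mathcal C]\le\mathbb E[V_\sigma;\mathcal C]\le\bar{\mathbb P}(\sigma\text{ errs})\le\delta.$$

The event $\{S=m\}$ says that call $m$ gives a new answer and that $J_m=d_m$. The same change of measure gives
$$\mathbb E[V_m;S=m]\le\bar{\mathbb P}(\text{call $m$ gives a new wrong answer})\le1.$$
So $\mathbb E[V_T/S^2]\le\mathbb E[V_S/S^2]\le2$, and
$$\mathbb E\log^+V_T\le2+2\,\mathbb E\log S\le2+2\log(1/p).$$
Since $\mathbb P_k(\mathcal C^c)\le\delta$,
$$\mathbb E\log^+(V_T/\delta)\le\mathbb E[V_T/\delta;\mathcal C]+\delta L+\mathbb E\log^+V_T\le4+2\log(1/p).$$
Substituting into (4) and adding $\mathbb ET_0$ completes the proof. ∎

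## D Full Proof of Theorem 3.4

**Step 1 (Validity).** If $K=\infty$, a repeated answer is correct. Assume $K<\infty$. A union bound over the calls involved gives
$$\mathbb P(\text{some wrong answer occurs at least $s+1$ times in $m$ calls})\le m\binom ms(\lambda/K)^s.\tag{5}$$

We also claim that for $2\le u\le m$,
$$\mathbb P(d\ge u)\le2^{m-u+1}e^{-u(u-2)/(8K)}.\tag{6}$$
Keep each call independently with probability $1/2$. Consider the event that the kept answers are distinct and number at least $u/2$.

Given any sample with $d\ge u$, this event has probability at least $2^{-(m-u)-1}$. It suffices to discard all repeats and keep at least half of the first occurrences. On the other hand, Maclaurin's inequality shows that $N$ independent draws from $K$ values are distinct with probability at most $e^{-N(N-1)/(2K)}$. Comparing the two bounds proves (6).

Apply (6) to the least value of $d$ that makes $\hat K>K$, if there is one. This gives $\mathbb P(\hat K>K)\le e^{-L_m}$ at time $m$.

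If $\hat K\le K$, an error at time $m$ needs a wrong answer whose count $s+1$ makes the right side of (5) at most $e^{-L_m}$. Applying (5) to the least such $s$ bounds this probability by $e^{-L_m}$. The total error is at most $\sum_m2e^{-L_m}=\delta$.

**Step 2 (Typical samples).** This step is stated for a general finite $x\in[x_0,pK]$, for reuse in Appendix F. Put $\xi=\varepsilon/10$ and $b=1/(2\lambda(1+\lambda))$. Consider any $m$ with
$$pm\ge\max\Big\{\frac L{(1-5\xi)\log x},\ a\Big(1+\frac{\log(1/p)}{\log x}\Big)\Big\},\tag{7}$$
where $a=a(\lambda,\varepsilon)$ is large. Since $\log m=\log(pm)+\log(1/p)$, we have
$$12m^3\le x^{\xi pm/4}.\tag{8}$$

Except with probability $5e^{-cpm}$, where $c=c(\lambda,\varepsilon)>0$, all of the following hold.

- **(i)** $(1-\xi)pm+1\le n\le2pm$. This is Chernoff's bound.
- **(ii)** Every wrong answer occurs at most $\xi pm+1$ times. Take $s=\lceil\xi pm\rceil$ in (5). The bound is at most $m(e\lambda/(\xi x))^s\le mx^{-s/2}\le x^{-\xi pm/4}$.
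- **(iii)** $d\ge b\min\{m,K\}$. While fewer than $bK$ answers have been seen, the next call gives a new wrong answer with probability at least $1-p-b\lambda\ge2b$. Compare with a binomial variable and apply Chernoff's bound.
- **(iv)** $m-d\le2m(p+\lambda m/K)$. Each call repeats an earlier answer with conditional probability at most $p+\lambda m/K$. Compare with a binomial variable again.

Suppose that, for every $m$ satisfying (7), a rule's stopping condition holds whenever (i)–(iv) do. Summing the failure probabilities over these $m$ gives $O(1/p)$. The rule's expected stopping time is then at most $U(x)$.

**Step 3 (The collision rule stops).** Take $x=H$. By (7) and (8), $m\ge H/\log H$ and $1+L_m\le pm\log H$.

If $m\ge K$, then (iii) gives $p\hat K\ge bH$. If $m<K$, then $d\ge bm\ge4$, and (iv) gives
$$p\hat K\ge\frac{pb^2m^2/16}{2pm+2\lambda m^2/K+pm\log H}\ge\frac{b^2H/16}{2\log H+2\lambda+\log^2H}.$$
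In both cases $p\hat K\ge2e\lambda H^{1-\xi}$ for large $x_0$.

For $s=n-1\ge(1-\xi)pm$, it follows that
$$\binom ms\Big(\frac\lambda{\hat K}\Big)^s\le\Big(\frac{2e\lambda}{p\hat K}\Big)^s\le H^{-(1-2\xi)pm}\le\frac\delta{12m^3}\le\frac{e^{-L_m}}m.$$
The stopping condition holds, and Step 2 gives $\mathbb E\tau_{\rm col}\le U(H)$. ∎

## E Full Proof of Proposition 4.1

Let $W_m$ be the number of correct votes minus the number of wrong votes. Once both answers have appeared, the three scores are $(2o)^n$, $(2o)^{m-n}$ and $1$. Let $u$ be the least integer with $(2o)^u\ge2/\delta$.

Suppose the first call is wrong, the second is correct, and $W$ then reaches $-u$ before $+1$. Until then, the normalized score of $a^\star$ is at most $1/2$. At $-u$, the wrong answer has normalized score at least $1/(1+2(2o)^{-u})\ge1-\delta$. So CGES errs on this event. By gambler's ruin, its probability is
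$$p(1-p)\frac{1-o^{-1}}{o^u-o^{-1}}\ge p(1-p)(1-o^{-1})\Big(\frac\delta{4o}\Big)^\beta.$$

Now let $p=0.6$ and $\delta=0.001$. While $|W|\le6$, every normalized score is at most $729/730<0.999$. If $W=-7$ and both answers have appeared, the wrong one has normalized score at least $6561/6565>0.999$. Excluding the path of seven initial wrong votes, the error probability is at least
$$\frac1{1+1.5^7}-0.4^7>0.053.\qquad∎$$

## F Full Proof of Theorem 4.2

**Step 1 (Parts 1 and 2).** We use Step 2 of Appendix D.

- For fixed support, take $x=pK$. Then $pv=pk\ge x/2$.
- For dynamic support, take $x=\min\{pK,L\}$. Then (7) and (iii) give $pv=pd\ge bx/\log x$.

In both cases $pv\ge x^{1-\xi}$.

The score of $a^\star$ is at least $(pv/\lambda)^n$. The unseen candidates, or OTHER, contribute at most $v\le m\,pv$. By (ii), all competitors together contribute at most $2m(\lambda pv)^{\xi pm+1}$. By (i), (7) and (8), their ratio to the score of $a^\star$ is at most
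$$2m\lambda^{4pm}x^{-(1-\xi)(1-2\xi)pm}\le x^{-(1-5\xi)pm}\le\delta,$$
provided $x_0^\xi\ge\lambda^4$. The stopping condition holds, which proves both parts.

**Step 2 (Upper bound in part 3).** A valid rule with finite mean sees $a^\star$ with probability at least $1/2$. Wald's identity gives $pN^*\ge1/2$. Together with Theorem 3.2, this yields
$$pN^*=\Omega(\max\{1,L/\log H\}).$$

If $\lambda p\le\delta$, OTHER crosses the threshold on the first call, and the ratio is at most $2$. Otherwise $\log(1/p)=O(L)$, so part 2 gives $p\,\mathbb E\tau_{\rm dyn}=O(L/\log x)$ with $x=\min\{pK,L\}$. If $pK\le L$, then $x=H$ and the ratio is $O(1)$. If $pK>L$, the ratio is $O(L/\log L)$.

**Step 3 (Wrong stops when $K=\infty$).** Each observed wrong answer has score $o_td$. If there are two or more, their scores differ by a factor of at most $\lambda^2$. If there is only one, its score is at most $2\lambda\le\lambda^2$, against $1$ for OTHER. Its normalized score is thus at most $\lambda^2/(1+\lambda^2)$, so for small $\delta$ it is never returned.

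Once a wrong answer has appeared, OTHER has normalized score at most $1/(1+p/\lambda)$. If $p\ge2\lambda\delta$, this is below $1-\delta$, and from then on only $a^\star$ can be returned.

**Step 4 (Lower bound in part 3).** Take $K=\infty$ and $C_t\equiv p=\sqrt\delta$, with odds $o\le2p$. Since $\log H\ge L/2$, Theorem 3.2 gives $N^*=O(1/p)$.

Suppose $a^\star$ has normalized score above $1/2$. Then $(od)^n>1+(d-1)od$. This forces $od>1$, and hence
$$(od)^n>d>\tfrac12\delta^{-1/2}.\tag{9}$$

Let $M=\lfloor L/(8p\log L)\rfloor$. With probability tending to one, the first $M$ calls contain at most $L/(4\log L)$ correct answers. On this event, every $m\le M$ has $(od)^n\le L^n\le\delta^{-1/4}$, which contradicts (9) for small $\delta$.

The first call is wrong with probability $1-p$. By Step 3, $\mathbb P(\tau_{\rm dyn}>M)\to1$. The ratio is therefore $\Omega(L/\log L)$. ∎

## G Full Proof of Theorem 4.3

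Constants in this proof may depend on $F$. Write $J=J_m$ and $w=m-n$, and put
$$\mu=\mathbb E[C_t\log o_t],\qquad\theta_0=\mu+p\log(1-p).$$
Call $m$ *typical* if $|n-pm|\le m^{2/3}$ and $|\log O_J-\mu m|\le m^{2/3}$. By Hoeffding's inequality, this fails with probability at most $4e^{-cm^{1/3}}$.

**Step 1 (Evidence for $a^\star$).** Each rule's condition for returning $a^\star$ has the form $Z_m\ge L$. When $J\ge1$,
$$Z_m^{\rm dyn}=\log\Big(1+\frac{O_Jd^n}{1+d\sum_{t:R_t\ne a^\star}o_t}\Big),\qquad Z_m^{\rm mix}=\log\frac{\bar f(J)}{\sum_{i\ne J}\hat f(i)}.$$
Set both to $-\infty$ when $J=0$. Both are always at most $O(m\log(2m))$, where for the second we use $\hat f(0)\ge d^{-m}$.

At large typical $m$, we have $d=w+1$, and so
$$Z_m^{\rm dyn}=pm\log m+\theta_0m+o(m).$$
Here and below, $o(m)$ is uniform over typical outcomes.

For the mixture rule, put $G=\sup_hg_h(m-1,w)$. A wrong answer $i$ has $\hat f(i)=O_iG$. Also $\hat f(0)\le G$, because $g_h(m,w+1)\le g_h(m-1,w)$. Finally, $\hat f(J)=O_J$. By Lemma 3.1,
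$$Z_m^{\rm mix}=\log O_J-\log G+O(\log m).$$

Write $h=yw$ with $y\ge1$, and let $I(y)=-\int_0^1\log(1-s/y)\,ds$. Then
$$\begin{aligned}-\log g_h(m-1,w)&=(n-1)\log(yw)-\sum_{i<w}\log\Big(1-\frac i{yw}\Big)\\&=(n-1)\log w+(n-1)\log y+wI(y)+O(\log m).\end{aligned}$$
The Riemann-sum error is at most $1+\log w$, uniformly in $y$, because the integrand is increasing and bounded by $-\log(1-s)$.

The function $I$ is continuous on $[1,\infty)$ with values in $(0,1]$. So the minimizing $y$ stays in a compact set, where the grid of permitted values has mesh $1/w\to0$. Therefore $-\log G=(n-1)\log w+\kappa(p)m+o(m)$, and
$$Z_m^{\rm mix}=pm\log m+(\theta_0+\kappa(p))m+o(m).$$

**Step 2 (Inversion).** Let $M_\theta$ be the large root of $pM\log M+\theta M=L$. Uniformly for bounded $\theta$,
$$M_\theta\sim\frac L{p\log L},\qquad\frac{\partial M_\theta}{\partial\theta}=-\frac{M_\theta}{p\log M_\theta+p+\theta}\sim-\Delta.\tag{10}$$

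Take either rule, let $\theta$ be its coefficient from Step 1, and fix $\xi>0$. For small $\delta$, every typical $m\ge M_{\theta-\xi}$ has $Z_m\ge L$. Summing the probabilities of atypical times gives $\mathbb E\tau\le M_{\theta-\xi}+O(1)$.

Conversely, the deterministic bound on $Z_m$ excludes a correct stop before time $\sqrt L$. With probability $1-o(1/L)$, all later times are typical, which excludes a correct stop before $M_{\theta+\xi}$.

A wrong stop also has probability $o(1/L)$. For the mixture rule this follows from validity. For CGES, Step 3 of Appendix F shows that it must return OTHER during an initial run of correct answers. There $O_J\ge(p/\lambda)^m$, so the run must have length $\Omega(L)$, which has probability $e^{-\Omega(L)}$.

Hence $\mathbb E\tau\ge M_{\theta+\xi}-o(1)$. Letting $\xi\to0$ and using (10) gives $\mathbb E\tau=M_\theta+o(\Delta)$.

**Step 3 (Comparison).** Theorem 3.3 gives $N^*=\mathbb E\tau_{\rm mix}+O(1)$. Thus
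$$N^*=M_{\theta_0+\kappa(p)}+o(\Delta),\qquad\mathbb E\tau_{\rm dyn}=M_{\theta_0}+o(\Delta),$$
and (10) proves the first claim.

For every $K$, the law of the answers depends on $F$ only through $p$. So $N^*_{\rm blind}$ equals $N^*$ for the constant confidence $p$. Passing to that law lowers $\theta_0$ by
$$\mu-p\log\frac p{1-p}=p\,\mathrm{KL}(F_+\|F_-),$$
because $F_+(dc)=c\,F(dc)/p$ and $F_-(dc)=(1-c)\,F(dc)/(1-p)$. The second claim follows from (10). ∎
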